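# Recovering scores from pairwise comparisons with an unknown link

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given $m$ comparisons between random pairs of $n$ items, in which $i$ beats $j$ with probability $F(w_i-w_j)$, we study the recovery of the scores $w$ when the link $F$ is unknown and only bi-Lipschitz. For scores that fill an interval down to a resolution $\delta$, we show that the minimax error, up to a change of origin and unit, is of order
$$\delta+\sqrt{n/m}\quad\text{in root mean square},\qquad \delta+\sqrt{n\log n/m}\quad\text{in maximum norm}.$$
One polynomial-time estimate attains both rates. When $F$ is smooth, $m/n\to\infty$ and $\delta=O(\sqrt{n/m})$, a refinement attains the Cramér–Rao bound of the model with known link, including its constant.

## 1 Introduction

Players, products and language models are often evaluated two at a time, and the outcomes are then summarized by one number per item. The standard model gives item $i$ a score $w_i$ and lets $i$ beat $j$ with probability
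$$P_{ij}=F(w_i-w_j), \tag{1}$$
where the increasing function $F$ is called the *link*. Thurstone (1927) takes the Gaussian distribution function, and Bradley and Terry (1952) the logistic one.

Scores carry more than a ranking. They assert, for instance, that one gap is twice as large as another. Such statements depend on $F$, which is usually chosen for convenience. We ask whether the data can supply them when $F$ is not given, and at what cost.

### 1.1 Previous results with a known link

Suppose that the scores are bounded and that $m$ uniformly random pairs are compared. For a known regular link, the optimal root mean square error is of order $\sqrt{n/m}$ (Hajek et al., 2014; Shah et al., 2016). For the logistic link, Chen et al. (2019) obtain the error $\sqrt{n\log n/m}$ on all items simultaneously, and Gao et al. (2023) find the sharp constant of the mean square error. All these estimates use $F$.

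### 1.2 Unknown link setting

Without $F$, the available rates concern the ranking or the matrix $P$ (Shah et al., 2017; Chatterjee and Mukherjee, 2019; Pilliat et al., 2024). Model (1) is also a single index model, but the guarantees of Kalai and Sastry (2009) and Kakade et al. (2011) for such models again bound only the error on $P$.

The closest work is that of Oliveira et al. (2018), who propose to estimate $w$ and $F$ jointly. They fit a polynomial to $F^{-1}$ using the winning frequency of each pair, so their guarantees need many comparisons per pair. To our knowledge, the optimal rate for the scores was not known in any regime. For the related problem of latent distances observed through an unknown link, see Fefferman et al. (2025) and Huang et al. (2026).

Two obstructions have to be kept in mind. First, an increasing affine change of the scores can be absorbed in $F$. Second, gaps between scores leave further freedom. If the scores take the three values $0,t,1$ with $0<t<1/2$, the order of their differences does not depend on $t$, so any change of $t$ in this range can be compensated by a change of link.

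The second obstruction disappears for a continuum of scores (Debreu, 1958; see Gao, 2020, for networks). Indeed, $j$ lies halfway between $i$ and $k$ exactly when $P_{ij}=P_{jk}$, whatever the link. Approximate midpoints are used in the same way for noiseless distance comparisons by Kleindessner and von Luxburg (2014), Le Gouic (2015) and Arias-Castro (2017). We need a version of this technique that tolerates errors controlled only in mean square.

### 1.3 Plan of the paper

Section 2 proves such a version. Section 3 constructs the estimate, gives the minimax rates, and then refines the estimate to reach the Cramér–Rao bound. Section 4 treats random scores. The remaining proofs are in Section 5.

## 2 Uniqueness of the scores

Fix $\kappa\ge8$. The letter $C$ and the symbol $\asymp$ stand for constants that depend only on $\kappa$.

For $v\in\mathbb R^n$, let $\Delta v$ be the matrix $(v_i-v_j)_{i,j}$. Functions act entrywise on vectors and matrices. We write $\|\cdot\|$ for the root mean square of the entries, so that $\|\Delta v\|=\sqrt2\min_{b\in\mathbb R}\|v-b\|$. The Euclidean norm is $|\cdot|$, and the $\mathbf e_i$ are coordinate vectors. The *slopes* of a function are its difference quotients.

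**Definition 1.** Let $\mathcal L$ be the set of functions $\mathbb R\to\mathbb R$ with slopes in $[1/\kappa,\kappa]$. A *link* is a function $F\in\mathcal L$ such that $F(-t)=1-F(t)$ and $F(1)\le1$.

A vector $w\in[0,1]^n$ is *$\delta$-spread* if $[0,1]$ can be partitioned into intervals of positive length at most $\delta$, called cells, such that a cell of length $h$ contains between $nh/\kappa$ and $\kappa nh$ scores.

We denote by $\Theta_\delta$ the set of pairs $(w,F)$ where $w$ is $\delta$-spread and $F$ is a link.

The set $\mathcal L$ is convex and closed under inversion. Only the values of a link on $[-1,1]$ matter, and it can be extended affinely outside. Thus the logistic and Gaussian models with a bounded range of scores are included, for $\kappa$ large enough. No cell is empty, so $\delta\ge1/n$, and equally spaced scores achieve this value.

**Theorem 2.** *Let $w$ be $\delta$-spread, let $v\in\mathbb R^n$, and let $f:\mathbb R\to\mathbb R$ have slopes in $[\lambda_1,\lambda_2]\subset[-\Lambda,\Lambda]$. Put*
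$$\eta=\|f(\Delta w)-\Delta v\|+\Lambda\delta .$$
*There exist $s\in[\lambda_1,\lambda_2]$ and $b\in\mathbb R$ such that, with $r(t)=f(t)-st$,*
$$\|v-sw-b\|+\|r(\Delta w)\|+\Big(\int_{-1}^1(1-|t|)\,r(t)^2\,dt\Big)^{1/2}\le C\eta .$$

For example, suppose that $(w,F)\in\Theta_\delta$ and that $v$ gives the same matrix $P$ with another link $F_1$. Taking $f=F_1^{-1}\circ F$ shows that $v$ is within $C\delta$ of an increasing affine image of $w$.

The proof first averages to turn a mean square identity into a pointwise one, as in the self-correction of Blum et al. (1993). It then uses the classical argument for functions with small second differences (Whitney, 1957).

*Proof of Theorem 2.* Let $I$ be a uniform item and, given $I$, let $X$ be uniform on the cell of $w_I$. Then
$$|X-w_I|\le\delta,\qquad X\text{ has a density in }[1/\kappa,\kappa]\text{ on }[0,1]. \tag{2}$$
Let $(J,X')$ be an independent copy of $(I,X)$. The variable $f(X-X')-v_I+v_J$ has $L^2$ norm at most $2\eta$. Put $u(x)=\mathbb E[v_I\mid X=x]$ and
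$$e(x,y)=f(x-y)-u(x)+u(y).$$
Conditioning on $(X,X')$ and using (2) gives $\|e\|_{L^2([0,1]^2)}\le C\eta$.

For $z\in[0,\frac12]$, let $U(z)$ be the mean of $u$ on $[z,z+\frac12]$. Let $\bar f(t)$ be the mean of $f(t+x-y)$ over $(x,y)\in[0,\frac12]^2$. Averaging $e$ over a square of side $\frac12$ gives
$$|U(z)-U(z')-\bar f(z-z')|\le C\eta\qquad\text{for all }z,z'\in[0,\tfrac12]. \tag{3}$$
Set $s=2(\bar f(\frac12)-\bar f(0))$. This is an average of slopes of $f$, so it lies in $[\lambda_1,\lambda_2]$.

By (3), the continuous function $\tilde U(z)=U(z)-U(0)-sz$ is at most $C\eta$ in absolute value at $0$ and at $\frac12$. Also by (3), it nearly preserves midpoints:
$$|\tilde U(z+t)-2\tilde U(z)+\tilde U(z-t)|\le C\eta .$$
Take $z$ maximizing $|\tilde U|$ and $t=\min(z,\frac12-z)$. One of $z\pm t$ is an endpoint, so $2|\tilde U(z)|\le|\tilde U(z)|+C\eta$. Hence $\max|\tilde U|\le C\eta$.

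We now return to $u$. For $t,y\in[0,\frac12]$ and $x\in[0,1-t]$,
$$u(x+t)-u(x)-\big(u(y+t)-u(y)\big)=e(x,y)-e(x+t,y+t).$$
Average over $y$ and use $|U(t)-U(0)-st|\le C\eta$. With $\tilde u(x)=u(x)-sx$, this yields
$$\|\tilde u(\cdot+t)-\tilde u\|_{L^2([0,1-t])}\le C\eta .$$
Two shifts of length $t/2$ extend the bound to all $t\in[0,1]$. Integrating its square over $t$ shows that $\tilde u(x)-\tilde u(y)$ has norm at most $C\eta$ in $L^2([0,1]^2)$. So does $r(x-y)=e(x,y)+\tilde u(x)-\tilde u(y)$, which is the bound on the integral.

By (2), and since $r$ is $2\Lambda$-Lipschitz, $\|r(\Delta w)\|\le C\eta$. Finally, $\|\Delta(v-sw)\|\le\eta+\|r(\Delta w)\|$, which provides $b$. ∎

## 3 Construction of an estimate of the scores

We observe $m$ independent triples $(I_t,J_t,Y_t)$. The pair $(I_t,J_t)$ is uniform on $\{1,\dots,n\}^2$ and, given this pair, $Y_t$ is Bernoulli with mean $P_{I_tJ_t}$. A comparison of an item with itself is a fair coin, and is allowed only to simplify the formulas.

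**Definition 3 (Losses).** For $\hat w\in\mathbb R^n$, set
$$\ell_2(\hat w,w)=\inf_{a>0,\,b}\|a\hat w+b-w\|,\qquad \ell_\infty(\hat w,w)=\inf_{a>0,\,b}\max_i|a\hat w_i+b-w_i| .$$

Note that $\ell_2\le\ell_\infty\le1$.

### 3.1 Main result

The winning rate of an item is an unknown increasing function of its score. The first three steps below serve to learn such a function, and the fourth inverts it.

**Definition 4 (The estimate $\hat w$).** Take three disjoint parts $T_1,T_2,T_3$ of the sample, each of size $m_0=\lfloor m/3\rfloor$. Put $K=\lceil m^{1/3}\rceil$.

1. *Groups.* Set
$$\tau_i=\min\Big\{1,\frac n{m_0}\sum_{t\in T_1}Y_t\mathbf 1_{I_t=i}\Big\},\qquad g(i)=\lfloor K\tau_i\rfloor\in\{0,\dots,K\}.$$

2. *Probabilities.* Put $\chi_t=\mathbf e_{g(I_t)}-\mathbf e_{g(J_t)}\in\mathbb R^{K+1}$ and
$$\mathcal Z=\{z\in\mathbb R^{K+1}:\ z_0=0,\ 0\le z_{a+1}-z_a\le\kappa/K\text{ for }0\le a<K\}.$$
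Start from $z^0=0$. For $p=0,\dots,K^5-1$, let $\bar z^p=\lfloor Kz^p\rfloor/K$. Let $\varphi_p:\mathbb R\to[0,1]$ be a nondecreasing least squares fit of $Y_t$ on $\bar z^p\cdot\chi_t$ over $T_2$. Set
$$d^p=\frac1{m_0}\sum_{t\in T_2}\big(Y_t-\varphi_p(\bar z^p\cdot\chi_t)\big)\chi_t,\qquad A^p_{ij}=\frac1K\Big\lfloor K\varphi_p\big(\bar z^p_{g(i)}-\bar z^p_{g(j)}\big)\Big\rfloor ,$$
and let $z^{p+1}$ be the Euclidean projection of $z^p+K^{-2}d^p$ on $\mathcal Z$. Among the matrices $A^p$, let $A$ minimize $\sum_{t\in T_2}(Y_t-A_{I_tJ_t})^2$.

3. *Inverse link.* Let $(H,v)$ minimize $\|H(A)-\Delta v\|$ over $\mathcal L\times\mathbb R^n$.

4. *Scores.* Let $\Gamma$ be the set of $j$ such that at least $n/4$ coordinates of $v$ are $\le v_j$ and at least $n/4$ are $\ge v_j$. It has at least $n/2$ elements. Set
$$\beta_i=\min\Big\{1,\frac{n^2}{m_0|\Gamma|}\sum_{t\in T_3}Y_t\mathbf 1_{I_t=i,\,J_t\in\Gamma}\Big\},\qquad \hat G(x)=\frac1{|\Gamma|}\sum_{j\in\Gamma}H^{-1}(x-v_j),$$
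and $\hat w_i=\hat G^{-1}(\beta_i)$.

Step 2 is a rounded and projected form of the Isotron of Kalai and Sastry (2009). Step 3 fits a monotone transformation by least squares, as in Kruskal (1965) and Oliveira et al. (2018). It involves only $K+1$ values of $H$ and is a convex quadratic program. The whole construction therefore runs in time polynomial in $n$ and $m$. It uses $\kappa$ but not $\delta$.

**Theorem 5.** *Let $n\ge16$, $m\ge3$ and $1/n\le\delta\le1/3$. Then, the infima being over all estimates $\tilde w$,*
$$\inf_{\tilde w}\sup_{\Theta_\delta}\mathbb E\,\ell_2(\tilde w,w)\asymp\min\Big\{1,\ \delta+\sqrt{\frac nm}\Big\},$$
$$\inf_{\tilde w}\sup_{\Theta_\delta}\mathbb E\,\ell_\infty(\tilde w,w)\asymp\min\Big\{1,\ \delta+\sqrt{\frac{n\log n}m}\Big\}.$$
*The estimate $\hat w$ attains both rates.*

The rates for a known link thus remain valid, with no logarithmic loss, until the error reaches $\delta$. This includes sparse samples: the root mean square error tends to zero as soon as $\delta\to0$ and $m/n\to\infty$. Once the error reaches $\delta$, further comparisons do not improve its worst-case order. The theorem concerns uniformly sampled pairs, and we make no claim about other comparison graphs.

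### 3.2 Efficiency

Call a link *smooth* if it has a $\kappa$-Lipschitz derivative and $F(1)\le1-1/\kappa$. For such links, even the constant can be matched. Put $\mathbf x_t=\mathbf e_{I_t}-\mathbf e_{J_t}$ and
$$\sigma_t=\frac{(Y_t-P_{I_tJ_t})\,F'(w_{I_t}-w_{J_t})}{P_{I_tJ_t}(1-P_{I_tJ_t})},\qquad S=\frac1m\sum_{t=1}^m\sigma_t\mathbf x_t,\qquad L=\mathbb E\,\sigma_1^2\,\mathbf x_1\mathbf x_1^{\top}.$$
When $F$ is known, $S$ is the gradient of the average log-likelihood and $L$ is the Fisher information of one comparison. Let $L^\dagger$ be the pseudo-inverse of $L$. The vector $L^\dagger S$ is centered, and its covariance $L^\dagger/m$ is the Cramér–Rao bound for the centered scores.

We add a one-step correction with sample splitting, as is customary in adaptive estimation (Bickel, 1982).

**Definition 6 (The estimate $w^*$).** Put $\varepsilon=\sqrt{n/m}$ and $\varepsilon_1=\varepsilon^{0.9}$. Apply Definition 4 to the first $m_1=\lceil\varepsilon^{0.1}m\rceil$ comparisons. In Step 3, require in addition that $H'$ be $\kappa^4$-Lipschitz, affine between consecutive points of $\{0,\frac1K,\dots,1\}$, and constant on each side of $[0,1]$.

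Put $\hat F=H^{-1}$ and $D=\Delta\hat w$, and let $\hat P$ be $\hat F(D)$ truncated to $[1/\kappa,1-1/\kappa]$. With $m_2=m-m_1$, set
$$Z_{ij}=D_{ij}+\frac{n^2}{m_2}\sum_{t>m_1}\frac{Y_t-\hat F(D_{ij})}{\hat F'(D_{ij})}\mathbf 1_{(I_t,J_t)=(i,j)},\qquad \omega_{ij}=\frac{\hat F'(D_{ij})^2}{\hat P_{ij}(1-\hat P_{ij})}.$$
Let $\mathcal Q$ be the set of $\varepsilon^{0.2}$-Lipschitz functions that are affine between consecutive points of $\varepsilon_1\mathbb Z$. Define $(w^*,q^*)$ as a minimizer over $(y,q)\in\mathbb R^n\times\mathcal Q$ of
$$\sum_{i,j}\omega_{ij}\big(Z_{ij}-y_i+y_j-q(D_{ij})\big)^2 .$$

Both minimizations are again convex quadratic programs.

**Theorem 7.** *Consider a sequence of problems with $\kappa$ fixed, $(w,F)\in\Theta_\delta$, $F$ smooth, $m/n\to\infty$ and $\delta=O(\sqrt{n/m})$. There exist random $a>0$ and $b$ such that*
$$\|aw^*+b-w-L^\dagger S\|=o_P\big(\sqrt{n/m}\big).$$
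*In particular,*
$$\ell_2(w^*,w)^2\le(1+o_P(1))\,\frac{\operatorname{tr}L^\dagger}{nm}.$$

## 4 Applications to random scores

When the items are drawn from a population, the spread condition holds at nearly the finest possible resolution.

**Proposition 8.** *Let $w_1,\dots,w_n$ be i.i.d. on $[0,1]$, with a density between $2/\kappa$ and $\kappa/2$. If $\delta_n=32\kappa\log n/n\le1$, then $w$ is $\delta_n$-spread with probability at least $1-2n^{-3}$.*

Theorems 5 and 7, applied conditionally on $w$, give the following.

**Corollary 9.** *For such scores and any link, neither the density nor the link being known,*
$$\mathbb E\,\ell_2(\hat w,w)\le C\sqrt{\frac nm}\quad\text{if }m\le\frac{n^3}{\log^2n},\qquad \mathbb E\,\ell_\infty(\hat w,w)\le C\sqrt{\frac{n\log n}m}\quad\text{if }m\le\frac{n^3}{\log n}.$$
*If the link is smooth, $m/n\to\infty$ and $m\le n^3/\log^2n$, the conclusion of Theorem 7 holds.*

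## 5 Proofs

### 5.1 Upper bounds of Theorem 5

We use two lemmas.

**Lemma 10.** *The matrix $A$ satisfies $\mathbb E\|A-P\|\le C(\sqrt{n/m}+1/K)$.*

**Lemma 11.** *Put $\eta=\|A-P\|+\delta+1/K$ and $\bar\beta_i=|\Gamma|^{-1}\sum_{j\in\Gamma}P_{ij}$. There exist $s\in[\kappa^{-2},\kappa^2]$ and $b\in\mathbb R$ such that, with $r(t)=H(F(t))-st$,*
$$\|r(\Delta w)\|^2+\int_{-1}^1(1-|t|)\,r(t)^2dt\le C\eta^2, \tag{4}$$
$$|\hat w_i-sw_i-b|\le C\big(\eta+|\beta_i-\bar\beta_i|\big)\qquad\text{for every }i. \tag{5}$$
*If $F$ is smooth, this also holds under the additional constraint on $H$ of Definition 6.*

*Proof of Lemma 10.* The function $G(\cdot)=\frac1n\sum_jF(\cdot-w_j)$ belongs to $\mathcal L$. Before truncation, $\tau_i$ has mean $G(w_i)\in[0,1]$ and variance at most $n/m_0$. Thus $\gamma=\|\tau-G(w)\|+1/K$ satisfies
$$\mathbb E\gamma\le\sqrt{n/m_0}+1/K .$$
Condition on $T_1$. Since $\|A-P\|\le1$, it suffices to show that $\|A-P\|\le C\gamma$ with probability at least $1-e^{-K}$.

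**First step: choice of a round.** Define $x\in\mathcal Z$ by $x_a=G^{-1}(a/K)-G^{-1}(0)$. Then $|x|^2\le\kappa^2K$. Projection on $\mathcal Z$ does not increase the distance to $x$, and $|d^p|^2\le2$, so
$$|z^{p+1}-x|^2\le|z^p-x|^2-2K^{-2}\,d^p\cdot(x-z^p)+2K^{-4}.$$
Summing over the $K^5$ rounds gives a round $p$ such that
$$d^p\cdot(x-z^p)\le CK^{-2}. \tag{6}$$

**Second step: optimality of the monotone fit.** The fitted values $\phi_t=\varphi_p(\bar z^p\cdot\chi_t)$ form the projection of $(Y_t)_{t\in T_2}$ on the convex cone of nondecreasing functions of $\bar z^p\cdot\chi_t$. This cone contains $(\bar z^p\cdot\chi_t)_t$. For any function $h$, it also contains $(\phi_t\pm\theta h(\phi_t))_t$ when $\theta$ is small. Therefore
$$d^p\cdot\bar z^p\le0,\qquad\sum_{t\in T_2}(Y_t-\phi_t)h(\phi_t)=0. \tag{7}$$
The vector $z^p-\bar z^p$ lies in $[0,1/K]^{K+1}$, and a linear form on this cube is maximal at a vertex. By (6) and (7), some $y\in\{0,1/K\}^{K+1}$ thus satisfies $d^p\cdot(x-y)\le CK^{-2}$.

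For any vertex $y$ and any matrix $B$ with entries in $[0,1]$, define
$$M^y_{ij}=(x-y)_{g(i)}-(x-y)_{g(j)},\qquad R^{B,y}=M^y-F^{-1}(B),$$
$$W^{B,y}_t=(Y_t-B_{I_tJ_t})\,R^{B,y}_{I_tJ_t}-\frac1K\big|R^{B,y}_{I_tJ_t}\big| .$$
Apply (7) with $h(\phi)=F^{-1}(\lfloor K\phi\rfloor/K)$. For $B=A^p$ and the vertex found above, we get
$$\frac1{m_0}\sum_{t\in T_2}W_t^{B,y}\le\frac1{m_0}\sum_{t\in T_2}(Y_t-\phi_t)R^{B,y}_{I_tJ_t}=d^p\cdot(x-y)\le CK^{-2}. \tag{8}$$

**Third step: concentration.** Fix a deterministic pair $(B,y)$ and drop the superscripts. Since $G^{-1}$ is $\kappa$-Lipschitz, $\|M-\Delta w\|\le C\gamma$, and so $\|F(M)-P\|\le C\gamma$. Entrywise, $(F(M)-B)R\ge R^2/\kappa$. Hence
$$\mathbb EW_t\ge\|R\|^2/\kappa-C\gamma\|R\|. \tag{9}$$
Moreover $|W_t|\le2|R_{I_tJ_t}|\le C$, so $\mathbb EW_t^2\le4\|R\|^2$.

The rounding $\bar z$ of a point of $\mathcal Z$ takes at most $(\kappa+2)^K$ values. Its differences lie in a fixed set of at most $2\kappa K+1$ points. There are at most $2^{(2\kappa+1)K+1}$ nondecreasing maps from this set to $\{0,\frac1K,\dots,1\}$. So all the $A^p$ belong to a set $\mathcal A$ of at most $e^{CK}$ matrices, which does not depend on $T_2$.

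There are $2^{K+1}$ vertices, and $K/m_0\le CK^{-2}$. By Bernstein's inequality and a union bound, with probability at least $1-e^{-K}/2$,
$$\Big|\frac1{m_0}\sum_{t\in T_2}W_t-\mathbb EW_t\Big|\le C\Big(\frac{\|R\|}K+\frac1{K^2}\Big)\qquad\text{for all }B\in\mathcal A\text{ and all }y .$$
For the pair in (8), this and (9) give $\|R\|^2\le C\gamma\|R\|+C\gamma^2$. Thus $\|R\|\le C\gamma$, and
$$\|A^p-P\|\le\kappa\|R\|+\|F(M)-P\|\le C\gamma .$$

**Fourth step: selection.** The variable $(Y_t-B_{I_tJ_t})^2-(Y_t-P_{I_tJ_t})^2$ has mean $\|B-P\|^2$ and absolute value at most $2|B-P|_{I_tJ_t}$. By the same argument, with probability at least $1-e^{-K}/2$, its average over $T_2$ is within $C(\|B-P\|/K+K^{-2})$ of its mean for all $B\in\mathcal A$. Comparing $A$ with $A^p$ gives $\|A-P\|^2\le C\gamma\|A-P\|+C\gamma^2$, as required. ∎

*Proof of Lemma 11.* The pair $(F^{-1},w)$ is admissible in Step 3, so $\|H(A)-\Delta v\|\le C\eta$.

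Under the additional constraint, note that $(F^{-1})'$ is $\kappa^4$-Lipschitz. Integrating its piecewise affine interpolant gives an admissible function within $C/K$ of $F^{-1}$ on $[0,1]$. The same bound therefore holds.

In both cases $\|H(F(\Delta w))-\Delta v\|\le C\eta$. Theorem 2 with $f=H\circ F$ gives $s$ and $b$ satisfying (4) and
$$\|v-sw-b\|\le C\eta. \tag{10}$$
Since $\eta\le3$ and $r$ is $C$-Lipschitz, (4) also shows that $|r|\le C$ on $[-1,1]$.

We next check that few items of $\Gamma$ lie near the endpoints, where the weight in (4) degenerates. Take $(I,X)$ and $(J,X')$ as in (2), and put $c_0=1/(16\kappa)$. Suppose that $I\in\Gamma$ and $X<c_0$. Given $(I,X)$, the event $v_J\le v_I$ has probability at least $1/4$, and the event $X'<2c_0$ has probability at most $1/8$. So, with conditional probability at least $1/8$,
$$v_I-v_J-s(X-X')\ge sc_0 .$$
By (2) and (10), the left side has second moment at most $C\eta^2$. Markov's inequality and the symmetric argument at the other endpoint give
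$$\mathbb P\big(I\in\Gamma,\ X\notin[c_0,1-c_0]\big)\le C\eta^2 .$$
When $X\in[c_0,1-c_0]$, we have $|w_i-X|\le1-c_0$. Hence, for every $i$, (2) and (4) yield
$$\frac1n\sum_{j\in\Gamma}|r(w_i-w_j)|\le C\delta+C\eta^2+\kappa\int_{|t|\le1-c_0}|r(t)|\,dt\le C\eta. \tag{11}$$

Finally, $P_{ij}=H^{-1}\big(s(w_i-w_j)+r(w_i-w_j)\big)$. By (10) and (11),
$$|\bar\beta_i-\hat G(sw_i+b)|\le\frac\kappa{|\Gamma|}\sum_{j\in\Gamma}\big(|r(w_i-w_j)|+|v_j-sw_j-b|\big)\le C\eta .$$
Since $\hat G^{-1}$ is $\kappa$-Lipschitz, (5) follows. ∎

*Proof of the upper bounds.* The losses are at most $1$, so we may assume $m\ge n$, and $m\ge n\log n$ for $\ell_\infty$. We have
$$1/K\le(n/m)^{1/3}(1/n)^{1/3}\le\max\{\sqrt{n/m},\,1/n\}.$$
As $\delta\ge1/n$, Lemma 10 gives
$$\mathbb E\eta\le C\big(\delta+\sqrt{n/m}\big). \tag{12}$$
Given $T_1$ and $T_2$, the variable $\beta_i$ before truncation is an average of $m_0$ independent terms in $[0,2n]$, with mean $\bar\beta_i\in[0,1]$ and second moment at most $2n$. Bernstein's inequality gives
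$$\mathbb E|\beta_i-\bar\beta_i|^4\le C\Big(\frac nm\Big)^2,\qquad\mathbb E\max_i|\beta_i-\bar\beta_i|\le C\Big(\sqrt{\frac{n\log n}m}+\frac{n\log n}m\Big). \tag{13}$$
Insert (12) and (13) in (5), and divide by $s$. ∎

### 5.2 Lower bounds of Theorem 5

Let $F_0(t)=\frac12+\frac t4$.

**First step: the term $\delta$.** Cut $[0,1]$ into $\lceil1/\delta\rceil\le n$ cells of equal length $h\in[\delta/2,\delta]$. Distribute the items among them as evenly as possible, so that each cell receives between $nh/2$ and $2nh$. Let $c_i$ be the center of the cell of item $i$, and put
$$w=c+\tfrac h4c^2,\qquad w'=c+\tfrac{3h}8c^2 .$$
Every score stays in its cell, so both vectors are $\delta$-spread.

Let $\psi$ be the odd, $h$-periodic, $1$-Lipschitz function equal to the identity on $[-h/4,h/4]$. The entries of $\Delta c$ are multiples of $h$, so $\Delta w'=\Delta w+\psi(\Delta w)/2$. The function $F(t)=F_0(t+\psi(t)/2)$ has slopes in $[\frac18,\frac38]$ and is a link. The pairs $(w,F)$ and $(w',F_0)$ therefore belong to $\Theta_\delta$ and give the same law to the data.

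Work modulo constant vectors, with the norm $\|\cdot\|$. The parallelogram spanned by $w$ and $w'$ has area
$$\frac h8\,\min_b\|c-b\|\,\min_{a,b}\|c^2-ac-b\| .$$
For equally filled cells, the squares of the two minima are $(1-h^2)/12$ and $(1-h^2)(1-4h^2)/180$. Here they are at least half as large. Since $h\le1/3$, the area is at least $\delta/C$.

On the other hand, $w$ and $w'$ have norm at most $1$. For any $\tilde w$, they lie within $\ell_2(\tilde w,w)$ and $\ell_2(\tilde w,w')$ of the span of $\tilde w$. The area is thus at most $\ell_2(\tilde w,w)+\ell_2(\tilde w,w')$. Both minimax risks are consequently at least $\delta/C$.

**Second step: the sampling terms.** Use the link $F_0$ and the scores $w^0_i=(i-\frac12)/n$. Every permutation of $w^0$ is $\delta$-spread. For an integer $1\le k\le n/2$, choose $N=k\lfloor n/(2k)\rfloor\ge n/4$ disjoint pairs of the form $\{i,i+k\}$.

Exchanging the scores of one pair affects a comparison with probability at most $4/n$, and changes its mean by at most $k/(2n)$. All means lie in $[\frac14,\frac34]$. The Kullback–Leibler divergence between the two laws of the sample is therefore at most $6mk^2/n^3$.

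If $\tilde w$ fails to order one of these pairs strictly and correctly, then for all $a>0$ and $b$, the errors of $a\tilde w+b$ on its two items differ by at least $k/n$.

For $\ell_2$, take $k=\lfloor n\min\{\frac12,\frac14\sqrt{n/m}\}\rfloor$ and exchange each pair independently with probability $\frac12$. The divergence is at most $\frac12$. By Pinsker's inequality, each pair is misordered with probability at least $\frac14$. If $\pi$ is the proportion of misordered pairs, then $\ell_2\ge\frac kn\sqrt{\pi/8}\ge\frac{k\pi}{3n}$. The risk is at least $k/(12n)$.

For $\ell_\infty$, take $k=\lfloor n\min\{\frac12,\frac17\sqrt{n\log n/m}\}\rfloor$ and exchange a single uniformly chosen pair. The divergence from the law under $w^0$ is at most $\frac14\log N$, and $N\ge4$. By Fano's inequality, any guess of the exchanged pair is wrong with probability at least $\frac14$. An estimate with $\ell_\infty<k/(2n)$ identifies that pair, so the risk is at least $k/(8n)$.

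If either formula gives $k=0$, the corresponding sampling term is at most $7/n\le7\delta$, and the first step suffices. ∎

### 5.3 Theorem 7

Here $\varepsilon\to0$, and $n\ge1/\delta$ gives $1/\varepsilon=O(n)$.

**First step: the preliminary estimate.** Apply Lemma 11, (12) and (13) with sample size $m_1$, for which $\delta+\sqrt{n/m_1}=O(\varepsilon^{0.95})$. By Markov's inequality, with probability tending to one,
$$\frac1n\sum_i(\hat w_i-sw_i-b)^4\le\varepsilon_1^4,\qquad\|r(\Delta w)\|^2+\int_{-1}^1(1-|t|)r(t)^2dt\le\varepsilon_1^2. \tag{14}$$
Condition on the first $m_1$ comparisons and assume (14).

The functions $r$ and $r'$ are $C$-Lipschitz. Let $\mu_0$ and $\mu_1$ be the maxima of $|r|$ and $|r'|$ on $[-1,1]$. We have $|r|\ge\mu_0/2$ on a subinterval of length $\mu_0/C$, so (14) gives $\mu_0^4\le C\varepsilon_1^2$. Likewise $|r'|\ge\mu_1/2$ on a subinterval of length $\mu_1/C$, so $\mu_1^2\le C\mu_0$. Thus
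$$\mu_0\le C\varepsilon_1^{1/2},\qquad\mu_1\le C\varepsilon_1^{1/4}=o(\varepsilon^{0.2}). \tag{15}$$
Since $\beta_i\in[0,1]$, the entries of $D$ lie in $[-\kappa,\kappa]$. The matrix $E=H(P)-D=r(\Delta w)-\Delta(\hat w-sw)$ has entries bounded by $C$. By (14) and (15), its entrywise square satisfies
$$\|E^2\|\le C\varepsilon_1^{3/2}=o(\varepsilon). \tag{16}$$

**Second step: linearization.** We have $P=\hat F(D+E)$, and $\hat F'$ is $C$-Lipschitz. Taylor's formula and (16) give
$$\|\mathbb EZ-s\Delta w-r(\Delta w)\|=o(\varepsilon).$$
Restrict $t\mapsto r(t/s)$ to $[-s,s]$, extend it continuously by constants, and let $q_0$ be its piecewise affine interpolant on $\varepsilon_1\mathbb Z$. By (15), $q_0\in\mathcal Q$ for small $\varepsilon$. By (14),
$$\|q_0(D)-r(\Delta w)\|\le C\varepsilon^{0.2}\varepsilon_1=o(\varepsilon).$$
Therefore
$$Z=s\Delta w+q_0(D)+N+R,\qquad N=Z-\mathbb EZ,\qquad\|R\|=o(\varepsilon). \tag{17}$$
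The entries of $\hat F(D)$ are bounded by $C$. So, for every fixed matrix $M$,
$$\operatorname{Var}\Big(\frac1{n^2}\sum_{i,j}M_{ij}N_{ij}\Big)\le\frac{C\|M\|^2}m. \tag{18}$$

**Third step: estimating $q$ is negligible.** Give matrices the inner product $n^{-2}\sum\omega_{ij}M_{ij}M'_{ij}$. Its norm $\|\cdot\|_\omega$ is equivalent to $\|\cdot\|$, because $1/C\le\omega_{ij}\le C$. Let $\Pi$ denote orthogonal projections for this product.

Let $V=\{\Delta y:y\in\mathbb R^n\}$, and let $V'$ be its orthogonal complement in $V+\operatorname{span}\{q(D):q\in\mathcal Q\}$. Then $\dim V'\le C/\varepsilon_1=o(n)$. Summing (18) over an orthonormal basis of $V'$, multiplied entrywise by $\omega$, gives $\mathbb E\|\Pi_{V'}N\|_\omega^2=o(\varepsilon^2)$.

Let $w^\circ$ minimize the criterion of Definition 6 with $q$ fixed at $q_0$. By (17),
$$\Delta w^\circ=s\Delta w+\Pi_V(N+R), \tag{19}$$
and the residual is $(\mathrm{Id}-\Pi_V)(N+R)$. Put
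$$M=\Delta(w^*-w^\circ)+(q^*-q_0)(D)\in V\oplus V'.$$
The pair $(w^*,q^*)$ fits at least as well as $(w^\circ,q_0)$. Expanding the square gives $\|M\|_\omega\le2\|\Pi_{V'}(N+R)\|_\omega=o_P(\varepsilon)$.

Now apply Theorem 2 to the vector $w^*-w^\circ$ and the function $f(t)=(q_0-q^*)(st)$, with $\Lambda=C\varepsilon^{0.2}$. Its error term is at most $\|M\|+C\varepsilon^{0.2}(\varepsilon_1+\delta)=o_P(\varepsilon)$. We obtain $s'$ and $b'$ such that
$$\|w^*-w^\circ-s'w-b'\|=o_P(\varepsilon),\qquad|s'|\le C\varepsilon^{0.2}. \tag{20}$$

**Fourth step: the leading term.** For $t>m_1$, put
$$\hat\sigma_t=s\,\omega_{I_tJ_t}\frac{Y_t-\hat F(D_{I_tJ_t})}{\hat F'(D_{I_tJ_t})},\qquad\hat L=s^2\,\mathbb E\,\omega_{I_tJ_t}\mathbf x_t\mathbf x_t^\top .$$
The normal equations give $\Pi_VN=s\Delta\xi$, where
$$\xi=\frac1{m_2}\sum_{t>m_1}\hat L^\dagger\big(\hat\sigma_t\mathbf x_t-\mathbb E\,\hat\sigma_t\mathbf x_t\big).$$
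Differentiating $F=\hat F\circ(H\circ F)$ gives $\hat F'(H(P))=F'(\Delta w)/(s+r'(\Delta w))$. By (15) and (16), the matrices $s\hat F'(D)-F'(\Delta w)$, $\hat F(D)-P$ and $\hat P-P$ thus tend to zero in $\|\cdot\|$. All the factors involved are bounded, and the denominators are bounded below. Hence
$$\mathbb E(\hat\sigma_t-\sigma_t)^2=o(1),\qquad\|s^2\omega-\omega^\circ\|=o(1),\qquad\text{where }\omega^\circ=\frac{F'(\Delta w)^2}{P(1-P)} .$$

The matrix $\mathbb E\,\mathbf x_t\mathbf x_t^\top$ is $2/n$ times the projection on centered vectors. Both $L$ and $\hat L$ therefore vanish on constants and have their other eigenvalues in $[1/(Cn),C/n]$. The Cauchy–Schwarz inequality gives, in Frobenius norm,
$$\|\hat L-L\|_{\mathrm F}^2\le\frac8n\|s^2\omega-\omega^\circ\|^2=o(1/n).$$
Since $\hat L^\dagger-L^\dagger=\hat L^\dagger(L-\hat L)L^\dagger$, we get $\|\hat L^\dagger-L^\dagger\|_{\mathrm F}^2=o(n^3)$. It follows that
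$$\mathbb E\big|\hat\sigma_t\hat L^\dagger\mathbf x_t-\sigma_tL^\dagger\mathbf x_t\big|^2\le Cn^2\,\mathbb E(\hat\sigma_t-\sigma_t)^2+\frac Cn\|\hat L^\dagger-L^\dagger\|_{\mathrm F}^2=o(n^2).$$
Let $S_2$ be the average of the centered vectors $\sigma_t\mathbf x_t$ over $t>m_1$. By independence, $\mathbb E\|\xi-L^\dagger S_2\|^2=o(n/m)$.

Without conditioning, $\mathbb E\|L^\dagger(S-S_2)\|^2\le Cnm_1/m^2=o(\varepsilon^2)$. Together with (19) and (20), this shows that, modulo constants,
$$\|w^*-(s+s')w-sL^\dagger S\|=o_P(\varepsilon).$$
We have $s'/s\to0$ and $\mathbb E\|L^\dagger S\|^2=\operatorname{tr}L^\dagger/(nm)\asymp\varepsilon^2$. Dividing by $s+s'$ proves the first claim.

The vectors $\sigma_tL^\dagger\mathbf x_t$ are independent and centered, with norm at most $Cn$ and covariance $L^\dagger$. The squared norm of their sum has mean $m\operatorname{tr}L^\dagger\asymp mn^2$. Its variance is at most
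$$Cmn^4+2m^2\|L^\dagger\|_{\mathrm F}^2\le C(mn^4+m^2n^3)=o(m^2n^4).$$
Thus $\|L^\dagger S\|^2=(1+o_P(1))\operatorname{tr}L^\dagger/(nm)$, which gives the second claim. ∎

### 5.4 Proposition 8

Cut $[0,1]$ into $\lceil1/\delta_n\rceil\le n$ cells of equal length $h\in[\delta_n/2,\delta_n]$. The number of scores in a cell is binomial, with mean $\mu\in[2nh/\kappa,\kappa nh/2]$. In particular $\mu\ge32\log n$. By Chernoff's bound, this number falls outside $[\mu/2,2\mu]$ with probability at most $2e^{-\mu/8}\le2n^{-4}$. A union bound over the cells concludes. ∎
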